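# Observation-Averaged Error Estimates for Regularized Interacting Particle Methods, with Sharp Dependence on the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error estimates of Le Gland, Musso and Oudjane for the regularized particle filter grow exponentially with the number $n$ of observations, and require likelihoods bounded away from zero. We show that both restrictions disappear when the error is averaged over observations generated by the model. For a smooth nondegenerate diffusion in $\mathbf R^m$, whose predictive distributions have sub-Gaussian tails around a bounded number of centres, the largest total variation error over $n$ steps has mean at most $C\sqrt n\,[\Delta+h^2+(\log en)^{m/4}(Nh^m)^{-1/2}]$. Here $\Delta$ is the time step, $h$ the bandwidth and $N$ the number of particles. No forgetting property is assumed, and the observations may be noise-free. Brownian examples with noise-free observations attain the last two terms. Over a class of Markov signals with second order smoothness, no method using $N$ simulated transitions per step improves on the optimally tuned filter by more than a constant factor.

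## 1. Introduction

Let the hidden state solve the stochastic differential equation
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t\ ,\qquad X_0\sim\mu_0\ ,\tag{1}$$
on $\mathbf R^m$, with semigroup $P_t$. It is observed at integer times, and $Q_n=P_1$ is the transition kernel of the chain $\{X_n\}$. Except when Assumption (D) below is invoked, $\{X_n\}$ may be any Markov chain whose kernels $Q_n$ have densities.

Given the signal, the observations $z_n$ are independent, with distributions $G_n(X_n,dz)$ on a standard Borel space. We require only a disintegration
$$dx\ G_n(x,dz)=\lambda_n(dz)\ \Psi_n(z,dx)\ ,\tag{2}$$
where $\lambda_n$ is $\sigma$-finite and $\Psi_n$ is a nonnegative kernel. If $z_n=H(X_n)+v_n$ and the noise has density $g$, then (2) holds with $\lambda_n(dz)=dz$ and $\Psi_n(z,dx)=g(z-H(x))\,dx$. By the coarea formula, it also holds for noise-free observations through a submersion $H$.

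For a probability density $p$, put
$$c_n(p,z)=\int p(x)\,\Psi_n(z,dx)\ ,\qquad \Psi_n\cdot p=\frac{p(x)\,\Psi_n(z_n,dx)}{c_n(p,z_n)}\ ,$$
with the convention $\Psi_n\cdot p=\mu_0$ if the denominator is zero or infinite. Let $\mathcal Z_n=\sigma(z_1,\dots,z_n)$, let $\mu_n$ be the conditional distribution of $X_n$ given $\mathcal Z_n$, and let $p_n$ be the density of the predictor $Q_n^*\mu_{n-1}$. Then $\mu_n=\Psi_n\cdot p_n$. We write $\|\cdot\|$ for the total variation ($L^1$) norm of a measure and for the supremum norm of a function.

Le Gland, Musso and Oudjane [1] approximate $\mu_n$ by a particle filter $\mu_n^{N,h}$ which is smoothed before each correction. For fixed observations, their Theorems 6.2 and 7.2 bound the weak error and the total variation error by multiples of
$$2^n\delta_1\cdots\delta_n\,[\Delta+h^2+N^{-1/2}]\qquad\text{and}\qquad 2^n\delta_1\cdots\delta_n\,[\Delta+h^2+(Nh^m)^{-1/2}]$$
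respectively, where $\delta_k$ is the ratio of the largest to the smallest value of the $k$-th likelihood. These bounds are void beyond a horizon of order $\log N$. They are also void for a linear sensor in Gaussian noise, and they deteriorate as the noise decreases, although small noise is the reason for this regularization.

We study the same algorithm, and let $\mathbf E$ average over both the simulation and the observations. Under the smoothness Assumption (D) and the sub-Gaussian case of Definition 2.1, Theorem 5.1 gives
$$\mathbf E\max_{k\le n}\|\mu_k^{N,h}-\mu_k\|\le C\sqrt n\,\Big[\Delta+h^2+\frac{(\log en)^{m/4}}{\sqrt{Nh^m}}\Big]\ .\tag{3}$$
The likelihood does not appear, the maximum is inside the expectation, and even the two deterministic errors accumulate only like $\sqrt n$. Section 6 gives the weak counterpart. Section 7 proves matching lower bounds, first for this algorithm and then for all simulation-based algorithms.

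Most work since [1] removes the exponential factor by means of filter stability. Time-uniform estimates under mixing assumptions are due to Del Moral and Guionnet [2], and to Le Gland and Oudjane [3], who also treat regularized filters. On noncompact spaces, Whiteley [4] and Douc, Moulines and Olsson [5] bound asymptotic variances, and van Handel [6] proves time-averaged consistency. Del Moral and Gerber [7] obtain bounds over whole trajectories, under conditions on the likelihoods which imply forgetting. Kernel estimates of the filter density at a fixed time are analyzed by Crisan and Míguez [8].

The closest ideas come from work which averages over the observations. Boyen and Koller [9] follow the expected relative entropy of an approximate filter, assuming a bound on its increase at each approximation step. McAllester and Singh [10] show that $L^1$ errors accumulate at most linearly on average. Lindsten, Douc and Moulines [11] show, under moment conditions, that a superlinear number of particles suffices for the particle Gibbs sampler. Our argument follows the pattern of [9]. Relative entropy, which may be infinite for a particle method, is replaced by a divergence whose increase can be bounded in terms of the exact filter alone.

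## 2. Regularized interacting particle method

Let $K$ be a bounded even probability density with finite fourth moment, and let $K_h(x)=h^{-m}K(x/h)$, with $0<h\le1$. Let $\bar Q_n$ be a Markov kernel that can be simulated. The method of [1, Section 5] starts from $\mu_0^{N,h}=\mu_0$ and repeats three steps:

(i) draw $\xi_n^1,\dots,\xi_n^N$ independently from $\bar Q_n^*\mu_{n-1}^{N,h}$,

(ii) form the density $p_n^{N,h}(x)=\frac1N\sum_iK_h(x-\xi_n^i)$,

(iii) set $\mu_n^{N,h}=\Psi_n\cdot p_n^{N,h}$.

Let $\mathcal F_n$ be generated by the observations and the particles up to step $n$. Given $\mathcal F_{n-1}$, the new particles are independent of $(X_n,z_n)$, and $X_n$ has density $p_n$. The conditional mean of $p_n^{N,h}$ is the density of $R_n^*\mu_{n-1}^{N,h}$, where
$$R_n(x,\cdot)=K_h*\bar Q_n(x,\cdot)\ .$$
We also need the ratio of the estimated to the true likelihood of the observations,
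$$\rho_0=1\ ,\qquad\rho_n=\prod_{k=1}^n\frac{c_k(p_k^{N,h},z_k)}{c_k(p_k,z_k)}\ ,$$
which is almost surely finite.

The cost of density estimation depends on the volume occupied by the predictor. The following condition controls this volume.

**Definition 2.1** *Random vectors $U_k\in\mathbf R^r$, $k\ge1$, are* localized *if there are constants $J,M$ and $\mathcal Z_{k-1}$-measurable centres $x_k^1,\dots,x_k^J$ such that $\varrho_k=\min_j|U_k-x_k^j|$ satisfies one of the following conditions for all $k$. Each condition comes with a growth factor $A_n$.*

- *Polynomial tails: $\mathbf E\varrho_k^s\le M$ for some $s>r$, and $A_n=n^{1/2+r/(2s)}$.*
- *Exponential tails: $\mathbf E\exp((\varrho_k/M)^\gamma)\le2$ for some $\gamma>0$, and $A_n=\sqrt n\,(\log en)^{r/(2\gamma)}$.*

*The case $\gamma=2$ is called sub-Gaussian.*

With one centre at the origin, localization of $X_k$ is a moment condition on the signal alone, so it holds for all observation models at once. Moving centres allow nonergodic signals which the observations locate up to a finite ambiguity.

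If $U_k$ has conditional density $f_k$ given $\mathcal Z_{k-1}$, define
$$V_k(u)=\mathbf E\int\min\{1,u\sqrt{f_k}\}\ ,\qquad u>0\ .\tag{4}$$

**Lemma 2.2** *If the $U_k$ are localized, then*
$$\int_0^\infty\min\Big\{1,\ u^{-2}\sum_{k\le n}V_k(u)\Big\}\,du\le C\,A_n\ ,$$
*where $C$ depends only on $r,J,M$ and $s$ or $\gamma$.*

**Proof:** Split the integral in (4) according to whether the distance to the centres exceeds $R$. For any positive function $\Upsilon$, the Cauchy–Schwarz inequality gives
$$V_k(u)\le CJR^r+u\,[\mathbf E\Upsilon(\varrho_k)]^{1/2}\Big[J\int_{|x|>R}\frac{dx}{\Upsilon(|x|)}\Big]^{1/2}.$$
With $\Upsilon(t)=t^s$ and $R=u^{2/(s+r)}$, we get $V_k(u)\le Cu^{2r/(s+r)}$. With $\Upsilon(t)=\exp((t/M)^\gamma)$ and $(R/M)^\gamma=4\log(e+u)$, we get $V_k(u)\le C(\log(e+u))^{r/\gamma}$. In both cases, bound the integrand by $1$ on $[0,A_n]$ and use these estimates on $[A_n,\infty)$. ■

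## 3. Time discretization and regularization errors

We compare probability distributions by the triangular discrimination
$$T(\pi',\pi)=\int\frac{(d\pi'-d\pi)^2}{d\pi'+d\pi}\ .$$
It lies between $\int(\sqrt{d\pi'}-\sqrt{d\pi})^2$ and twice this quantity, hence $T(\pi'',\pi)\le4T(\pi'',\pi')+4T(\pi',\pi)$. It does not increase when the same Markov kernel is applied to both arguments. The local bias $\beta_k\ge0$ is defined by
$$\beta_k^2=\mathbf E\,T\big(R_k(X_{k-1},\cdot),\,Q_k(X_{k-1},\cdot)\big)\ .$$
This expectation involves only the true signal.

**Lemma 3.1** *If $|\langle\pi'-\pi,f\rangle|\le A\,\langle\pi,f^2\rangle^{1/2}+B\,\|f\|$ for all $f\in C_b^\infty$, then $T(\pi',\pi)\le A^2+2B$.*

**Proof:** By approximation in $L^2(\pi+\pi')$, the inequality extends to bounded measurable $f$. The choice $f=d(\pi'-\pi)/d(\pi'+\pi)$ gives $T\le A\sqrt T+B\le\frac12(A^2+T)+B$. ■

**Assumption (D)** *The signal solves (1), $\bar Q_n=\bar Q$ is the Euler scheme with constant step $\Delta$, where $1/\Delta$ is an integer, and one of the following holds.*

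- *(D1) The coefficients $b,\sigma$ are smooth, bounded with all their derivatives, and $\sigma\sigma^*$ is uniformly elliptic.*
- *(D2) The coefficients are smooth, with bounded derivatives of every order $\ge1$. They satisfy the uniform Hörmander condition (UH) of [12], and $\sup_n\mathbf E|X_n|^s<\infty$ for every $s$.*

Write $Q=P_1$. Let $w(x)$ denote a function $C(1+|x|^q)$ which may change from line to line, with $q=0$ under (D1). We use two known facts, valid for $f\in C_b^\infty$.

First, there is an operator $\mathcal A=\sum_{|\alpha|\le4}a_\alpha D^\alpha$, whose coefficients are polynomials in $b,\sigma$ and their derivatives, such that
$$\Big|\bar Qf-Qf-\Delta\int_0^1P_s\,\mathcal A\,P_{1-s}f\,ds\Big|\le\Delta^2\,w\,\|f\|\ .\tag{5}$$
This is Bally and Talay [12, Theorem 3.1] under (D2), and Guyon [13, Theorem 6] under (D1). The latter theorem also shows that, under (D1), the densities of $\bar Q$ are bounded uniformly in $\Delta$.

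Second, let $\frac12\le s\le1$ and $|\alpha|\le4$, and let $a$ be $1$ or a coefficient of $\mathcal A$. The integration by parts formulas of Kusuoka and Stroock [14] express both $D^\alpha P_sf(x)$ and $P_s(aD^\alpha f)(x)$ as $\mathbf E_x[f(X_s)\,\Theta]$, with weights $\Theta$ of $L^2$ norm at most $w(x)$. Hence
$$|D^\alpha P_sf|+|P_s(aD^\alpha f)|\le w\,(P_sf^2)^{1/2}\ .\tag{6}$$

**Lemma 3.2** *Under (D), $\beta_k\le C(\Delta+h^2)$ for all $k$.*

**Proof:** Consider a term $P_s(a_\alpha D^\alpha P_{1-s}f)$ in (5). If $s\le\frac12$, apply (6) to $D^\alpha P_{1-s}f$ and then use the Cauchy–Schwarz inequality under $P_s$. If $s\ge\frac12$, apply (6) to the function $P_{1-s}f$ and use $(P_{1-s}f)^2\le P_{1-s}f^2$. In both cases the term is at most $w\,(Qf^2)^{1/2}$. Lemma 3.1 gives $T(\bar Q(x,\cdot),Q(x,\cdot))\le w(x)\Delta^2$.

Next expand $K_h*f-f$ by Taylor's formula. The terms of orders one and three vanish. Apply (6) to the second derivatives of $f$, and to the translates of its fourth derivatives in the integral remainder. This gives
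$$|Q(K_h*f)-Qf|\le h^2w\,(Qf^2)^{1/2}+h^4w\,\|f\|\ ,$$
hence $T(K_h*Q(x,\cdot),Q(x,\cdot))\le w(x)h^4$. Since convolution with $K_h$ does not increase $T$, we obtain $T(R_k(x,\cdot),Q(x,\cdot))\le w(x)(\Delta^2+h^4)$. It remains to take the expectation at $x=X_{k-1}$. ■

A related estimate for the Euler scheme, in relative entropy, is proved by Li, Wang and Wang [15]. For the Gaussian kernel, two derivatives are enough. We write $\varphi$ for the standard Gaussian density and $\nabla^2$ for the Laplacian.

**Lemma 3.3** *If $K=\varphi$ and $f$ is a smooth positive probability density, then $T(K_h*f,f)\le\frac18h^4\int(\nabla^2f)^2/f$.*

**Proof:** Suppose the last integral $I$ is finite, and put $f_s=K_{\sqrt s}*f$. Then $\partial_sf_s=\frac12K_{\sqrt s}*\nabla^2f$. Convexity of $(x,y)\mapsto x^2/y$ gives $\|\partial_s\sqrt{f_s}\|_{L^2}\le\frac14\sqrt I$. Integrate over $0<s<h^2$ and compare $T$ with the squared Hellinger distance. ■

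## 4. Propagation of local errors

Fix a target accuracy $\theta\in(0,1]$, and let $\psi$ be the Huber function
$$\psi(u)=\frac{u^2}{2\theta}\ \text{ if }|u|\le\theta\ ,\qquad\psi(u)=|u|-\frac\theta2\ \text{ otherwise.}$$
Put $F(x,y)=y\,\psi(x/y-1)$ for $y>0$, and $F(x,0)=x$. For finite nonnegative measures $\alpha,\pi$ dominated by $\lambda$, define
$$D(\alpha,\pi)=\int F\Big(\frac{d\alpha}{d\lambda},\frac{d\pi}{d\lambda}\Big)\,d\lambda\ .$$
The function $F$ is convex and positively homogeneous. Therefore $D$ does not depend on $\lambda$, and does not increase under a common Markov kernel. Since $\psi$ is convex, even and $1$-Lipschitz, Jensen's inequality gives, when $\pi$ is a probability distribution,
$$D(\alpha,\pi)\ge\psi(\|\alpha-\pi\|)\ .\tag{7}$$

**Lemma 4.1** *Let $\Omega(u)=\min\{2u^2/\theta,\,4u\}$. For all $x,y\ge0$,*
$$\psi(y-1)-\psi(x-1)-\psi'(x-1)(y-x)\le\Omega\Big(\frac{|y-x|}{\max\{1,x\}}\Big)\ .$$

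**Proof:** The derivative $\psi'$ is $1/\theta$-Lipschitz and bounded by $1$, so the left side is at most $\Omega(|y-x|/2)$. This settles the case $x\le2$. For $x>2$, the left side is the same as for $x=2$. It vanishes if $y\ge2$, and otherwise it is at most $\Omega(1-y/2)\le\Omega(1-y/x)$. ■

The next three lemmas treat prediction, sampling and correction. In the first two, the increase of $D$ is measured under the second argument only. This is why no stability or moment estimate on the particle system will be needed.

**Lemma 4.2** *For Markov kernels $R,Q$,*
$$D(R^*\alpha,Q^*\pi)\le D(\alpha,\pi)+\frac8\theta\int T(R(x,\cdot),Q(x,\cdot))\,\pi(dx)\ .$$

**Proof:** Bound the left side by the divergence between the joint measures of starting and end points, and disintegrate over the starting point. Where the density of $\pi$ vanishes there is no increase. By homogeneity, it then suffices to show that
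$$D(aR,Q)\le\psi(a-1)+8\,T(R,Q)/\theta$$
for probability distributions $R,Q$ and $a\ge0$.

Let $L$ be the density of the absolutely continuous part of $R$ with respect to $Q$, and let $s=1-\int L\,dQ$. Lemma 4.1 gives
$$D(aR,Q)=\int\psi(aL-1)\,dQ+as\le\psi(a-1)+a\,(1-\psi'(a-1))\,s+\int\Omega(|L-1|)\,dQ\ .$$
The coefficient of $s$ vanishes for $a\ge2$, so it is at most $4$. Separating the cases $L\le3$ and $L>3$ shows that $\Omega(|L-1|)\le\frac8\theta\frac{(L-1)^2}{L+1}$. Finally $T(R,Q)=\int\frac{(L-1)^2}{L+1}dQ+s$. ■

**Lemma 4.3** *Let $\xi^1,\dots,\xi^N$ be i.i.d., and let $\Gamma(\xi,\cdot)$ be probability densities bounded by $N\varepsilon$. For a constant $0\le\rho\le2$, put $\hat f=\frac\rho N\sum_i\Gamma(\xi^i,\cdot)$ and $f=\mathbf E\hat f$. Then, for any probability density $p$,*
$$\mathbf E\,D(\hat f,p)\le D(f,p)+\frac{6\varepsilon}\theta\int\min\{1,\theta\sqrt{p/\varepsilon}\}\ .$$

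**Proof:** We argue pointwise, where $\operatorname{Var}\hat f\le2\varepsilon f$. If $p=0$, then $\mathbf EF(\hat f,0)=F(f,0)$. If $p>0$, the variable $u=|\hat f-f|/\max\{p,f\}$ satisfies $\mathbf Eu^2\le2\varepsilon/p$. Apply Lemma 4.1 with $x=f/p$ and $y=\hat f/p$. The linear term has mean zero, so
$$\mathbf EF(\hat f,p)-F(f,p)\le p\,\mathbf E\,\Omega(u)\le\min\{4\varepsilon/\theta,\ 4\sqrt{2\varepsilon p}\}\ .$$
Integration gives the result. ■

**Lemma 4.4** *Let $\alpha=\hat c(z)\lambda(dz)\,\hat\pi^z(du)$ and $\pi=c(z)\lambda(dz)\,\pi^z(du)$, where $\hat\pi^z$ and $\pi^z$ are probability distributions. Then*
$$\int_{\{c>0\}}D\Big(\frac{\hat c(z)}{c(z)}\,\hat\pi^z,\ \pi^z\Big)\,c(z)\,\lambda(dz)\le D(\alpha,\pi)\ .$$

**Proof:** We have $D(\alpha,\pi)=\int D(\hat c(z)\hat\pi^z,c(z)\pi^z)\,\lambda(dz)$. Discard the set $\{c=0\}$ and use homogeneity. ■

**Lemma 4.5** *Let $\alpha_k,\pi_k$ be $\mathcal F_k$-measurable random measures of masses $\rho_k$ and $1$, and let $Y_k=D(\alpha_k,\pi_k)$. Suppose that $\mathbf E[Y_k\mid\mathcal F_{k-1}]\le Y_{k-1}+d_k$ on $\{\rho_{k-1}\le2\}$, with $d_k\ge0$. Then*
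$$\mathbf P\Big[\max_{0\le k\le n}\|\alpha_k-\pi_k\|\ge\theta\Big]\le\frac2\theta\Big(\mathbf EY_0+\sum_{k=1}^n\mathbf Ed_k\Big)\ .$$

**Proof:** Let $\tau$ be the first $k$ such that $\|\alpha_k-\pi_k\|\ge\theta$. On $\{\tau\ge k\}$ we have $|\rho_{k-1}-1|<\theta\le1$. By induction, $\mathbf EY_{\tau\wedge n}\le\mathbf EY_0+\sum_{k\le n}\mathbf Ed_k$. By (7), $Y_\tau\ge\theta/2$ on $\{\tau\le n\}$. ■

## 5. Error estimates (strong sense)

In this section, $V_k$ is defined by (4) with $f_k=p_k$.

**Theorem 5.1** *Consider any Markov signal with transition densities, any kernels $\bar Q_k$, and any observation model satisfying (2). Let $\varepsilon=\|K\|/(Nh^m)$. For all $n\ge1$ and $\theta\in(0,1]$,*
$$\mathbf P\Big[\max_{k\le n}\|\rho_k\,\mu_k^{N,h}-\mu_k\|\ge\theta\Big]\le\frac1{\theta^2}\sum_{k=1}^n\Big[16\,\beta_k^2+12\,\varepsilon\,V_k\Big(\frac\theta{\sqrt\varepsilon}\Big)\Big]\ .\tag{8}$$
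*If the $X_k$ are localized, then*
$$\mathbf E\max_{k\le n}\|\mu_k^{N,h}-\mu_k\|\le16\Big(\sum_{k=1}^n\beta_k^2\Big)^{1/2}+\frac{C\,A_n}{\sqrt{Nh^m}}\ ,\tag{9}$$
*where $C$ depends only on $m$, $\|K\|$ and the constants of Definition 2.1. If (D) also holds, the first term is at most $C'\sqrt n\,(\Delta+h^2)$, where $C'$ depends only on the signal and on $K$.*

**Proof:** Take $\alpha_k=\rho_k\mu_k^{N,h}$ and $\pi_k=\mu_k$, so that $Y_0=0$. Condition on $\mathcal F_{k-1}$, with $\rho_{k-1}\le2$.

*Prediction.* By Lemma 4.2,
$$D(\rho_{k-1}R_k^*\mu_{k-1}^{N,h},\,p_k)\le Y_{k-1}+\frac8\theta\int T(R_k(x,\cdot),Q_k(x,\cdot))\,\mu_{k-1}(dx)\ .$$
The last integral has expectation $\beta_k^2$.

*Sampling and regularization.* Apply Lemma 4.3 with $\Gamma(\xi,x)=K_h(x-\xi)$ and $\rho=\rho_{k-1}$. It gives
$$\mathbf E[D(\rho_{k-1}p_k^{N,h},p_k)\mid\mathcal F_{k-1}]\le D(\rho_{k-1}R_k^*\mu_{k-1}^{N,h},\,p_k)+\frac{6\varepsilon}\theta\int\min\{1,\theta\sqrt{p_k/\varepsilon}\}\,dx\ .$$
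The last integral has expectation $V_k(\theta/\sqrt\varepsilon)$.

*Correction.* Condition also on the new particles, and adjoin to both measures an observation drawn from $G_k$. This does not increase $D$. By (2), the marginal densities of the observation are $\rho_{k-1}c_k(p_k^{N,h},z)$ and $c_k(p_k,z)$. At $z=z_k$, their ratio is $\rho_k$, and the conditional distributions of the state are $\mu_k^{N,h}$ and $\mu_k$. Since $c_k(p_k,\cdot)$ is the true conditional density of $z_k$, Lemma 4.4 gives
$$\mathbf E[Y_k\mid\mathcal F_{k-1},\xi_k^1,\dots,\xi_k^N]\le D(\rho_{k-1}p_k^{N,h},p_k)\ .$$
These three inequalities and Lemma 4.5 prove (8).

Let $e_k=\|\rho_k\mu_k^{N,h}-\mu_k\|$. Since $|\rho_k-1|\le e_k$, we have $\|\mu_k^{N,h}-\mu_k\|\le2\min\{1,e_k\}$. Put $B^2=\sum_{k\le n}\beta_k^2$, and integrate (8) over $\theta\in(0,1]$:
$$\mathbf E\min\{1,\max_{k\le n}e_k\}\le\int_0^\infty\min\Big\{1,\frac{16B^2}{\theta^2}\Big\}d\theta+12\sqrt\varepsilon\int_0^\infty\min\Big\{1,u^{-2}\sum_{k\le n}V_k(u)\Big\}du\ .$$
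The first integral equals $8B$, and Lemma 2.2 bounds the second. This proves (9). The last assertion is Lemma 3.2. ■

**Remark 5.2** The sub-Gaussian case is (3). A uniformly bounded moment of order $m+1$, the order used in [1], gives $A_n=n^{1-1/(2m+2)}$. Estimate (8) also controls the relative error $|\rho_k-1|$ of the estimated likelihood.

**Remark 5.3** The estimates of [1] hold for each observation sequence, whereas ours require that the observations follow the model. By Markov's inequality, (9) holds conditionally on the observations, with an extra factor $1/\eta$, outside a set of sequences of probability at most $\eta$. Noise-free signals are not covered by (D).

## 6. Error estimates (weak sense)

For fixed test functions, the factor $h^{-m}$ can be removed by letting the next transition do the smoothing. A bounded transition density plays a similar part in [11]. Assume now that
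$$G_k(x,dz)=g_k(x,z)\,\lambda(dz)\ ,\qquad\sup_{k,\xi,z}\ (K_h*g_k(\cdot,z))(\xi)\le\kappa\ ,$$
and that the kernels $R_k$ have densities $r_k\le\bar r$. Let $V_k'$ be defined by (4), where $f_k$ is the conditional density of $(z_k,X_{k+1})$ given $\mathcal Z_{k-1}$, and the integral is with respect to $\lambda(dz)\,dx'$. The value $h=0$, which means no regularization, is allowed here.

**Theorem 6.1** *Under these assumptions, let $\varepsilon=\kappa\bar r/N$. For any measurable functions $\phi_k$ with $\|\phi_k\|\le1$, and any $\theta\in(0,1]$,*
$$\mathbf P\Big[\max_{k\le n}|\langle\mu_k^{N,h}-\mu_k,\phi_k\rangle|\ge2\theta\Big]\le\frac1{\theta^2}\Big[16\sum_{k=1}^{n+1}\beta_k^2+24\,\varepsilon\sum_{k=1}^nV_k'\Big(\frac\theta{\sqrt\varepsilon}\Big)\Big]\ .$$

**Proof:** We encode the test function in an auxiliary sign $\iota=\pm1$. Put $\phi_0=0$ and
$$\tilde R_k(x;\iota,dx')=\tfrac12(1+\iota\,\phi_k(x))\,R_{k+1}(x,dx')\ ,$$
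and define $\tilde Q_k$ from $Q_{k+1}$ in the same way. Take $\alpha_k=\rho_k\tilde R_k^*\mu_k^{N,h}$ and $\pi_k=\tilde Q_k^*\mu_k$. Testing $\alpha_k-\pi_k$ against $1$ and against $\iota$ gives
$$|\langle\mu_k^{N,h}-\mu_k,\phi_k\rangle|\le2\,\|\alpha_k-\pi_k\|\ .$$
By Lemma 4.2, $Y_0\le8\beta_1^2/\theta$.

Condition on $\mathcal F_{k-1}$, with $\rho_{k-1}\le2$. Summing out the sign gives $D(\rho_{k-1}R_k^*\mu_{k-1}^{N,h},p_k)\le Y_{k-1}$. Apply to these two measures the kernels $G_k\otimes\tilde R_k$ and $G_k\otimes\tilde Q_k$, which produce a triple $(z,\iota,x')$. Their triangular discrimination is that of $R_{k+1}$ and $Q_{k+1}$. By Lemma 4.2, the increase of $D$ is bounded by a term of expectation $8\beta_{k+1}^2/\theta$.

Next apply Lemma 4.3 with
$$\Gamma(\xi;z,\iota,x')=\int K_h(x-\xi)\,g_k(x,z)\,\tfrac12(1+\iota\,\phi_k(x))\,r_{k+1}(x,x')\,dx\le\kappa\bar r\ .$$
For each of the two signs, the true density of the triple is at most $f_k(z,x')$. This step therefore adds a term of expectation at most $12\,\varepsilon V_k'(\theta/\sqrt\varepsilon)/\theta$.

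Conditioning on $z=z_k$, as in Lemma 4.4, now produces exactly $\alpha_k$ and $\pi_k$. Lemma 4.5 completes the proof. ■

**Corollary 6.2** *Assume (D), with Euler densities bounded uniformly in $\Delta$, as is the case under (D1). Let $z_k=H(X_k)+v_k\in\mathbf R^d$, with continuous noise density $g$. Then*
$$\mathbf E\max_{k\le n}|\langle\mu_k^{N,h}-\mu_k,\phi_k\rangle|\le C\,\big[\sqrt n\,(\Delta+h^2)+A_n\sqrt{\kappa_0/N}\,\big]$$
*in each of the following cases.*

*(a) The vectors $U_k=X_{k+1}$ are localized, and $\kappa_0=\int\sup_xg(z-H(x))\,dz$ is finite.*

*(b) The vectors $U_k=(z_k,X_{k+1})$ are localized, $H$ is linear and onto, $K=\varphi$, and $\kappa_0=\min\{\|g\|,h^{-d}\}$.*

*The constant $C$ depends on $g$ only through the localization constants.*

**Proof:** In case (a), take the probability distribution $\lambda(dz)=\kappa_0^{-1}\sup_xg(z-H(x))\,dz$, so that $g_k\le\kappa_0$. By Jensen's inequality in $z$, $V_k'$ is at most the function (4) associated with $X_{k+1}$.

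In case (b), take Lebesgue measure. Then $(K_h*g_k(\cdot,z))(\xi)$ is the density at $z$ of $H\xi+hH\zeta+v_k$, with $\zeta$ standard Gaussian. It is at most $\min\{\|g\|,Ch^{-d}\}$.

In both cases, integrate over $\theta$ as in the proof of (9). ■

**Remark 6.3** When the ratios $\delta_k$ are finite, the constant in (a) satisfies $\kappa_0\le\mathbf E\delta_k$, because the density of $z_k$ is at least $\inf_xg(z-H(x))$. Thus the factor $2^n\delta_1\cdots\delta_n$ of [1, Theorem 6.2] is replaced by $\sqrt n$ in the bias terms and by $A_n\sqrt{\mathbf E\delta_1}$ in the sampling term. Case (b) gives the rate $N^{-2/(d+4)}$, for $\Delta\le h^2$ and $h=N^{-1/(d+4)}$, however small the noise is. This exponent involves the dimension of the observation rather than that of the state.

## 7. Lower bounds

In this section $K=\varphi$, $\bar Q_k=Q_k$ and $\ell=\sqrt{\log en}$. Positive constants $c,C$ depend only on $m$. We use the fact that $h\ell\le2$ whenever $nh^4\le1$.

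The examples have noise-free, two-to-one observations. For $a>0$ and $1\le\varkappa\le\sqrt2$, let $S=\operatorname{diag}(-\varkappa,1,\dots,1)$ and $z_0=(a,0,\dots,0)$, and put
$$\mu_0=\tfrac12(\delta_{z_0}+\delta_{S^{-1}z_0})\ ,\qquad z_k=\begin{cases}X_k&\text{if }X_k^1\ge0\ ,\\ SX_k&\text{otherwise.}\end{cases}\tag{10}$$
Then (2) holds, with Lebesgue measure on the half-space and $\Psi_k(z,\cdot)=\delta_z+\varkappa^{-1}\delta_{S^{-1}z}$. The increments of the signals below are either Gaussian with covariance at most $2I$, or have conditional densities at most $2\varphi$. With centres $z_{k-1}$ and $S^{-1}z_{k-1}$, the $X_k$ are therefore localized with $J=2$, $\gamma=2$ and a constant $M=M_m$.

We let $a\to\infty$ with all other parameters fixed, and work on the event $\{X_0=z_0\}$, which has probability $\frac12$. Let $y_1,\dots,y_n$ be increments generated by the dynamics of the half-space $\{x^1\ge0\}$. Almost surely, $z_k=z_0+y_1+\dots+y_k$ for all $k\le n$ when $a$ is large. Among the paths compatible with these observations, those which change side have weights tending to zero. Hence
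$$\mu_n(\{z_n\})\longrightarrow\Phi(\Lambda)\ ,\qquad\Phi(t)=1/(1+e^{-t})\ ,\tag{11}$$
where $\Lambda$ is the log-ratio of the weights of the two remaining paths.

**Theorem 7.1** *Let the signal be a standard Brownian motion. For all $n,N\ge1$ and $0<h\le1$, there are $a,\varkappa$ such that*
$$\mathbf E\max_{k\le n}\|\mu_k^{N,h}-\mu_k\|\ge c\,\min\Big\{1,\ \sqrt n\,h^2+\frac{\sqrt n\,(\log en)^{m/4}}{\sqrt{Nh^m}}\Big\}\ .$$
*If $nh^4\le1$, this holds for the error at time $n$ alone.*

By (9) and Lemma 3.3, the reverse inequality holds for all $a,\varkappa$, with another constant.

**Proof:** If $nh^4>1$, replace $n$ by $\lfloor h^{-4}\rfloor$. We may thus assume $\mathsf b=\sqrt nh^2\le1$. Put $\varepsilon=1/(Nh^m)$ and $\mathsf v=n\ell^m\varepsilon$.

*Step 1: reduction to a neutral population model.* Take $\varkappa=1$. By symmetry, $\mu_k$ gives mass $\frac12$ to each of $z_k$ and $Sz_k$. Write the masses under $\mu_k^{N,h}$ as $\frac12(1\pm s_k)$, so that the error is $|s_k|$.

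Let $\zeta_k^i$ be standard Gaussian and $u_k^i$ uniform on $[-1,1]$, all independent, and put $\iota_k^i=\operatorname{sign}(s_{k-1}-u_k^i)$. We realize $\xi_k^i$ as $z_{k-1}+\zeta_k^i$ if $\iota_k^i=1$, and as the image of this point under $S$ otherwise. As $a\to\infty$, each particle's contribution to the opposite side vanishes. By induction, $s_k$ converges almost surely to the solution of
$$s_k=\sum_iw_k^i\,\iota_k^i\ ,\qquad s_0=0\ ,\qquad w_k^i\propto\exp(-|y_k-\zeta_k^i|^2/2h^2)\ ,\qquad\sum_iw_k^i=1\ .$$
This is a population model of the type introduced by Cannings [16]. By bounded convergence, it suffices to study this limit.

Put $\nu_k=\sum_i(w_k^i)^2$ and $\Sigma=\sum_{k\le n}\nu_k$. Given all the weights, $s_k$ is a martingale with conditional variances $\nu_k(1-s_{k-1}^2)$. Therefore
$$\mathbf E[s_n^2\mid w]=1-\prod_{k\le n}(1-\nu_k)\ge\tfrac12\min\{1,\Sigma\}\ .$$
Hoeffding's lemma gives $\mathbf E[e^{ts_n}\mid w]\le e^{t^2\Sigma/2}$, hence $\mathbf E[s_n^4\mid w]\le16\min\{1,\Sigma\}^2$. By Hölder's inequality,
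$$\mathbf E[\,|s_n|\mid w]\ge\tfrac1{12}\min\{1,\Sigma\}^{1/2}\ .\tag{12}$$

*Step 2: $\mathbf P[\Sigma\ge c\min\{1,\mathsf v\}]\ge c$.* Suppose first that $n\varepsilon\le1$. Condition on $y_k=y$, with $|y|\le\ell$. Then $\varphi(y)\ge c/\sqrt n$, so $\Theta=\varphi(y)/\varepsilon\ge c$.

Since $h\ell\le2$, the number $\mathcal N$ of points $\zeta_k^i$ within distance $h$ of $y$ is binomial with mean at least $c\Theta$. For the same reason, the sum $Z$ of the unnormalized weights has mean at most $C\Theta$. By the Paley–Zygmund and Markov inequalities, with probability at least $c$ we have both $\mathcal N\ge c\Theta$ and $Z\le C\Theta$. On this event, $\nu_k\ge\mathcal N/(eZ^2)\ge c\,\varepsilon/\varphi(y)$.

Thus the $\nu_k$ dominate i.i.d. nonnegative variables with mean at least $c\,\varepsilon\ell^m$, which are bounded by $C\varepsilon\sqrt n\le C\mathsf v$. The Paley–Zygmund inequality for their sum gives $\mathbf P[\Sigma\ge c\mathsf v]\ge c$.

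If $1/n<\varepsilon\le1$, apply this result to the first $\lfloor1/\varepsilon\rfloor$ steps. If $\varepsilon>1$, note that $\nu_1$ is nonincreasing in $h$, by convexity of $t\mapsto\log\sum_i\exp(-t|y_1-\zeta_1^i|^2)$. We may then increase $h$ to $N^{-1/m}$ and apply the result with $n=1$.

Together with (12), this shows that the mean error at time $n$ is at least $c\min\{1,\sqrt{\mathsf v}\}$ for large $a$. The theorem follows when $\sqrt{\mathsf v}\ge\eta\,\mathsf b$, where $\eta>0$ is fixed below in terms of $m$.

*Step 3: the bias.* Suppose $\sqrt{\mathsf v}<\eta\,\mathsf b$. Choose $\varkappa^{-2}=1-\delta$, with $\delta=1/(2\sqrt n)$. Let $\bar{\mathbf P}$ be the model in which the increments have covariance $(1+h^2)I$. Let $\bar\mu_n$ be its exact filter, evaluated at the same observations. With $\Xi=\sum_k(y_k^1)^2$, the limiting log-ratios (11) for $\mu_n$ and $\bar\mu_n$ are
$$\Lambda=-\frac n2\log(1-\delta)-\frac\delta2\,\Xi\ ,\qquad\bar\Lambda=\Lambda+\frac\delta2\,\frac{h^2}{1+h^2}\,\Xi\ .$$
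The chi-square variable $\Xi$ lies in $[n,n+2\sqrt n]$ with probability bounded below uniformly in $n$. On this event, $|\Lambda|\le\frac12$ and $\bar\Lambda-\Lambda\ge\mathsf b/8$. Hence, for some constant $c_1>0$ and large $a$,
$$\mathbf P[\|\bar\mu_n-\mu_n\|\ge2c_1\mathsf b]\ge2c_1\ .$$

Under $\bar{\mathbf P}$, the transition kernel of the signal is exactly $R_k$. So (9) applies with $\beta_k=0$, and gives $\bar{\mathbf E}\|\mu_n^{N,h}-\bar\mu_n\|\le C\eta\,\mathsf b$. Moreover, over the first $n$ steps,
$$\bar{\mathbf E}\Big[\Big(\frac{d\mathbf P}{d\bar{\mathbf P}}\Big)^2\Big]=\Big(1+\frac{h^4}{1+2h^2}\Big)^{mn/2}\le e^{m/2}\ .$$
The Markov and Cauchy–Schwarz inequalities give $\mathbf P[\|\mu_n^{N,h}-\bar\mu_n\|\ge c_1\mathsf b]\le C\sqrt\eta$. This is at most $c_1$ for small $\eta$. Thus $\mathbf E\|\mu_n^{N,h}-\mu_n\|\ge c_1^2\mathsf b$, which completes the proof. ■

We finally compare the filter with all other methods that learn the dynamics by simulation. Let $\mathcal C$ be the class of models satisfying (2) such that:

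- the $X_k$ are localized with $J=2$, $\gamma=2$ and $M=M_m$;
- the transition densities $q_k(x,x')$ are positive and smooth in $x'$, and $\int(\nabla_{x'}^2q_k)^2/q_k\,dx'\le8m+4$ for all $k,x$.

An *$N$-sample method* knows $\mu_0$ and the observation model, and receives $z_1,\dots,z_n$. It has access to each $Q_k$ only through at most $N$ draws from $Q_k(x,\cdot)$, at points $x$ which it may choose adaptively. It returns a probability distribution $\hat\mu_n$. The filter of Section 2 is such a method.

**Theorem 7.2** *For all $n,N\ge1$, with constants depending only on $m$,*
$$\inf_{N\text{-sample methods}}\ \sup_{\mathcal C}\ \mathbf E\|\hat\mu_n-\mu_n\|\ \asymp\ \min\Big\{1,\ \sqrt n\,\Big(\frac{(\log en)^{m/2}}N\Big)^{2/(m+4)}\Big\}\ .$$
*The regularized filter attains this rate with $h=\min\{1,(\ell^m/N)^{1/(m+4)}\}$.*

**Proof:** The upper bound follows from (9) and Lemma 3.3. For the lower bound we adapt the hypercube construction of nonparametric estimation [17, Chapter 2]. Put $\eta=\min\{(\ell^m/N)^{1/(m+4)},n^{-1/4}\}$, so that the claimed rate is $\sqrt n\,\eta^2\le1$.

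*Step 1: the models.* Fix a smooth function $\chi\not\equiv0$, supported in $(-\frac12,\frac12)^m$, with integral zero. Let $x_j$ range over the points of $\eta\mathbf Z^m$ with $|x_j|\le\ell$. Their number is of order $(\ell/\eta)^m$. For signs $\omega_{kj}=\pm1$ and a small constant $c_0$, put
$$\alpha=c_0\,\eta^2\ell^{-m/2}\ ,\qquad u_j(y)=\alpha\sqrt{\varphi(x_j)}\ \chi\Big(\frac{y-x_j}\eta\Big)\ ,\qquad f_k=\varphi+\sum_j\omega_{kj}u_j\ .$$
The $u_j$ have disjoint supports. Since $\eta\ell\le2$, the density $\varphi$ is comparable with $\varphi(x_j)\ge c/\sqrt n$ on the support of $u_j$. Therefore
$$\frac{|u_j|}\varphi\le C\alpha n^{1/4}\le Cc_0\ ,\qquad\int\frac{u_j^2}\varphi\asymp\alpha^2\eta^m\ ,\qquad\sum_j\int\frac{(\nabla^2u_j)^2}\varphi\le Cc_0^2\ .\tag{13}$$
For small $c_0$ we have $\frac12\varphi\le f_k\le\frac32\varphi$. Since $\int(\nabla^2\varphi)^2/\varphi=2m$, we also have $\int(\nabla^2f_k)^2/f_k\le8m+4$.

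Let $q_k(x,x')$ be $f_k(x'-x)$ if $x^1\ge0$, and $\varphi(x'-x)$ otherwise. With the observations (10) and $\varkappa=1$, these models belong to $\mathcal C$.

*Step 2: the available information.* Give the $\omega_{kj}$ independent uniform priors. Reveal to the method the data $\mathcal D$ consisting, for each $k$, of the increment $y_k$ and of $N$ further independent draws from $f_k$. With independent randomization, these data answer all its queries. By (11), on letting $a\to\infty$, it suffices to bound from below the Bayes risk for estimating $\Phi(\Lambda)$ from $\mathcal D$, where
$$\Lambda=\sum_{k\le n}\log\frac{f_k(y_k)}{\varphi(y_k)}=\sum_{k\le n}\log(1+\omega_kr_k)\ .$$
Here $r_k=u_j(y_k)/\varphi(y_k)$ and $\omega_k=\omega_{kj}$ if $y_k$ lies in the support of $u_j$. Otherwise $r_k=0$ and $\omega_k=1$.

Averaged over the prior, $y_k$ has density $\varphi$, so (13) gives $\mathbf Er_k^2\asymp c_0^2\eta^4$. Given $y_k$, with $r_k\ne0$, the sign $\omega_k$ has probabilities $\frac12(1\pm r_k)\in[\frac14,\frac34]$. Consequently $0\le\mathbf E\log(1+\omega_kr_k)\le\mathbf Er_k^2$, and $\mathbf E\Lambda^2\le C$.

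Changing one sign changes the distribution of the $N$ draws by a relative entropy of at most $CN\alpha^2\eta^m\le Cc_0^2$. This bound survives averaging over the other signs, by convexity. We now fix $c_0$ so small that, by Pinsker's inequality, the two resulting densities $P_+,P_-$ satisfy $\int\min\{P_+,P_-\}\ge\frac12$.

*Step 3: the Bayes risk.* Draw a second family of signs independently from the posterior given $\mathcal D$, and let $\omega_k'$ and $\Lambda'$ be the corresponding quantities. The Bayes risk is at least $\frac12\mathbf E|\Phi(\Lambda)-\Phi(\Lambda')|$. When $r_k\ne0$, the inequality $2xy/(x+y)\ge\min\{x,y\}$ gives
$$\mathbf P[\omega_k\ne\omega_k'\mid y_k]\ge\tfrac14\int\min\{P_+,P_-\}\ge\tfrac18\ .$$

The difference $\Lambda-\Lambda'$ is a sum of $n$ i.i.d. symmetric terms. The $k$-th term has modulus between $2|r_k|$ and $3|r_k|$ when $\omega_k\ne\omega_k'$, and vanishes otherwise. The variance $s^2$ of the sum is thus of order $n\eta^4$. By (13), each term is bounded by $Cs$, so the fourth moment is at most $Cs^4$. The Paley–Zygmund inequality gives $\mathbf P[|\Lambda-\Lambda'|\ge s/2]\ge c$.

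Since $\mathbf E\Lambda^2=\mathbf E\Lambda'^2\le C$, we may also require $|\Lambda|,|\Lambda'|\le C$, at the cost of halving this probability. The derivative of $\Phi$ is bounded below on $[-C,C]$. The Bayes risk is therefore at least $c\sqrt n\,\eta^2$. ■

**Remark 7.3** Over $\mathcal C$, a fixed small accuracy at horizon $n$ requires $N$ of order $n^{1+m/4}(\log en)^{m/2}$ simulated transitions per step. With that many particles, the regularized filter achieves this accuracy at all times up to $n$. For the worst case over $\mathcal C$, the bandwidth $N^{-1/(m+4)}$ suggested in [1, Remark 7.4] is thus optimal up to the factor $(\log en)^{m/(2m+8)}$.

**Remark 7.4** The lower bounds concern worst cases, and use models which depend on $n$, $N$ and, in Theorem 7.1, on $h$. They do not exclude time-uniform estimates for a particular model that forgets, as in [3]. We do not claim sharpness for the term $\sqrt n\,\Delta$, or for the estimates of Section 6.
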